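\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Time to Count? A Short Proof of the Region Bound for\\ Spiking Neural Networks in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete-time spiking neural network with leaky integrate-and-fire neurons computes a piecewise constant function of a static input. Nguyen, Araya, Fono and Kutyniok (2025) determined the largest possible number of regions: with $d$ inputs, $n$ neurons in the first hidden layer and $T$ time steps, it is $\sum_{i=0}^d \binom{n}{i}K^i$, where $K=T(T+1)/2$. We give a short, self-contained proof of this theorem, including its tightness. We show that a neuron's spike train is encoded by one integer between $0$ and $K$ that is monotone in the input current. The upper bound then follows from a dimension count, and the matching network from polynomial interpolation. The proof needs no tracking of region boundaries over time, no recursion on hyperplane arrangements, and no notion of general position.
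\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) communicate through binary events and are studied as a low-energy alternative to conventional networks. Many implementations use leaky integrate-and-fire (LIF) neurons that run for a fixed number $T$ of time steps. A basic measure of the expressivity of such a network is the number of regions into which it divides its input space.

\citet{nguyen} found the exact maximum of this number. Their Theorem~4.3, which is our subject, shows that it grows only polynomially with $T$, although there are $2^T$ binary sequences of length $T$. Their proof computes the hyperplane attached to each spike history and compares two orderings of the histories to limit the number of new regions per time step. It then counts the cells of an arrangement by deletion and restriction, and builds families of hyperplanes in general position one at a time.

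We remove time from the problem at the outset. What remains is a question about $n$ monotone functions with $K+1$ values each, and linear algebra answers it.

\paragraph{Contributions.}
The theorem is due to \citet{nguyen}. Our contribution is a simpler proof, in three steps:
\begin{itemize}
\item The \emph{score} $\sum_{t}(T+1-t)s(t)$ of a first-layer neuron is monotone in its input current and determines its spike train $(s(t))_t$. The quadratic bound for one neuron is just the number of possible scores.
\item The functions that are constant on all regions are spanned by products of at most $d$ threshold indicators. The upper bound is the number of these products.
\item For the weights $(1,j,\dots,j^{d-1})$ and biases $Mj^d$, the currents are the values of a polynomial at $j=1,\dots,n$. One interpolation formula produces an input in every region.
\end{itemize}
For completeness, we also give a brief proof of the other theorem of \citet{nguyen}, on approximation. It is independent of the region count.

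\paragraph{Related work.}
The closest work besides \citet{nguyen} is that of \citet[Theorem~6]{yang}, who bounds the number of pieces of a single neuron's state map as the \emph{initial potential} varies. The change of variables and the comparison of spike counts that we use appear there. Yang then counts new breakpoints at each time step, a stage that the score makes unnecessary. The bounds of \citet{nguyen} are used for spiking Transformers by \citet{yuan}, and \citet{zhang} compare the quadratic growth with that of a time-modulated neuron.

Our dimension count adapts the proof of the Sauer--Shelah lemma by \citet{smolensky}. The weights lie on the moment curve, familiar from cyclic polytopes \citep{gale}. Appendix~\ref{app:related} gives further credit and a detailed comparison. None of the cited results is assumed in our proofs.

\section{The network model}

We write $[n]=\{1,\dots,n\}$ and let $H=\ind_{[0,\infty)}$ be the Heaviside function, applied entrywise. The model is that of \citet{nguyen}, with their direct input encoding and membrane potential outputs.

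\begin{definition}[Discrete-time LIF-SNN]
A network $\Phi$ has \textbf{latency} $T\ge1$, input dimension $n_0=d\ge1$, and $L\ge1$ hidden layers of widths $n_1,\dots,n_L$. Layer $\ell$ has weights $W^\ell\in\R^{n_\ell\times n_{\ell-1}}$, a bias $b^\ell\in\R^{n_\ell}$, an initial potential $u^\ell(0)\in\R^{n_\ell}$, a leak $\beta^\ell\in[0,1]$ and a threshold $\vartheta^\ell>0$. For an input $x\in\R^d$ and $t\in[T]$, set $s^0(t)=x$ and
\begin{equation}\label{eq:net}
\begin{aligned}
s^\ell(t)&=H\big(\beta^\ell u^\ell(t-1)+W^\ell s^{\ell-1}(t)+b^\ell-\vartheta^\ell\ind\big),\\
u^\ell(t)&=\beta^\ell u^\ell(t-1)+W^\ell s^{\ell-1}(t)+b^\ell-\vartheta^\ell s^\ell(t).
\end{aligned}
\end{equation}
The network \textbf{realizes} the map
\[
R(\Phi)(x)=\sum_{t=1}^T a_t\big(Vs^L(t)+\gamma\big),
\]
with decoder parameters $a\in\R^T$, $V\in\R^{n_{\mathrm{out}}\times n_L}$ and $\gamma\in\R^{n_{\mathrm{out}}}$.
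\end{definition}

Throughout, $n=n_1$ and $K=T(T+1)/2$. We write $w_j$ for the $j$-th row of $W^1$ and $b_j$ for the $j$-th entry of $b^1$.

\section{Structure of the computations}\label{sec:structure}

\subsection{Elementary properties of one neuron}

Neuron $j$ of the first layer receives the same current $z=\langle w_j,x\rangle+b_j$ at every time step. Dropping the indices, it obeys
\begin{equation}\label{eq:neuron}
s(t)=H\big(\beta u(t-1)+z-\vartheta\big),\qquad u(t)=\beta u(t-1)+z-\vartheta s(t).
\end{equation}

\begin{definition}[Spike count, score]
Fix $u(0)$, $\beta$ and $\vartheta$. The \textbf{spike count} at time $t$ is $N(t)=s(1)+\dots+s(t)$, with $N(0)=0$. The \textbf{score} at current $z\in\R$ is
\[
q(z)=\sum_{t=1}^T N(t)=\sum_{t=1}^T(T+1-t)\,s(t)\ \in\ \{0,\dots,K\}.
\]
\end{definition}

\begin{lemma}[The score encodes the spike train]\label{lem:score}
\leavevmode
\begin{enumerate}
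\item[(i)] For all $u(0)\in\R$, $\beta\in[0,1]$ and $\vartheta>0$, the function $q$ is nondecreasing, and two currents have the same score if and only if they produce the same spike train.
\item[(ii)] For $\beta=\vartheta=1$ and $u(0)=1/(T+1)$, the function $q$ takes every value in $\{0,\dots,K\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
Each $N(t)$ is nondecreasing in $z$, so their sum changes whenever one of them does. In (ii), the counts are $\lfloor u(0)+tz\rfloor$ for $z\in[0,1]$, and no two of them jump at the same point. See Appendix~\ref{app:score} for the full proof.
\end{proof}

Thus a neuron has at most $K+1=(T^2+T+2)/2$ spike trains, each on an interval of currents, and this number is attained. This is Lemma~4.2 of \citet{nguyen}.

\begin{example}[Three time steps]
For $T=3$, the score is $3s(1)+2s(2)+s(3)$. As $z$ increases, the neuron in (ii) emits $000$, $001$, $010$, $011$, $101$, $110$, $111$, with scores $0,\dots,6$. The missing train $100$ has the same score as $011$, so by (i) no neuron produces both.
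\end{example}

\subsection{Approximation}

\begin{theorem}[{\citealp[Theorem~3.2]{nguyen}}]\label{thm:approx}
Let $f$ be a continuous real function on a nonempty compact set $\Omega\subset\R^d$, and let $\varepsilon>0$. Some network with $T=1$ and $L=2$ satisfies $\sup_\Omega|R(\Phi)-f|\le\varepsilon$. If $f$ is $\Gamma$-Lipschitz for $\|\cdot\|_\infty$, one can take
\[
n_1=(G+1)d,\qquad n_2=G^d,\qquad\text{where } G=\max\big\{\lceil\Gamma\operatorname{diam}_\infty(\Omega)/\varepsilon\rceil,1\big\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
We use the same grid as \citet{nguyen}. The index of the cell containing $x$ is a linear function of the first layer, and any function of this index is a telescoping sum of thresholds. See Appendix~\ref{app:approx} for the full proof.
\end{proof}

\section{Complexity of the input space partition}\label{sec:regions}

\begin{definition}[Regions]
The \textbf{activation regions} of $\Phi$ are the nonempty level sets of the map $x\mapsto(s^1(t))_{t\in[T]}$. Its \textbf{constant regions} are the nonempty level sets of $R(\Phi)$. We denote these two collections by $\mathcal R$ and $\mathcal C$.
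\end{definition}

By Lemma~\ref{lem:score}, counting activation regions amounts to counting vectors of scores. The next lemma does this without reference to the dynamics. Put
\[
B=\sum_{i=0}^d\binom ni K^i,
\]
where $\binom ni=0$ for $i>n$. This is the number of vectors in $\{0,\dots,K\}^n$ with at most $d$ nonzero entries. In particular, $B=(K+1)^n$ when $n\le d$.

\begin{lemma}[Counting score vectors]\label{lem:count}
Let $q_1,\dots,q_n:\R\to\{0,\dots,K\}$ be nondecreasing, let $w_j\in\R^d$ and $b_j\in\R$, and define $p:\R^d\to\{0,\dots,K\}^n$ by
\begin{equation}\label{eq:p}
p_j(x)=q_j\big(\langle w_j,x\rangle+b_j\big),\qquad j\in[n].
\end{equation}
\begin{enumerate}
\item[(i)] The map $p$ takes at most $B$ values.
\item[(ii)] If every $q_j$ is onto, then $p$ takes exactly $B$ values for $w_j=(1,j,\dots,j^{d-1})$ and $b_j=Mj^d$, provided $M$ is large enough.
\end{enumerate}
\end{lemma}

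The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Appendix~\ref{app:main} combines them with Lemma~\ref{lem:score} to give the main theorem.

\begin{theorem}[{Maximum number of regions; \citealp[Theorem~4.3]{nguyen}}]\label{thm:main}
Every discrete-time LIF-SNN with latency $T$, input dimension $d$ and $n$ neurons in the first hidden layer satisfies
\[
|\mathcal C|\le|\mathcal R|\le B=
\begin{cases}
\sum_{i=0}^d\big(\frac{T^2+T}{2}\big)^i\binom ni&\text{if }n\ge d,\\[3pt]
\big(\frac{T^2+T+2}{2}\big)^n&\text{otherwise.}
\end{cases}
\]
For all $T$, $d$ and $n$, some choice of the first layer gives $|\mathcal R|=B$. If every hidden layer has at least $n$ neurons, then for any first layer the remaining parameters can be chosen so that $|\mathcal C|=|\mathcal R|$. In particular, both equalities can hold together at every depth.
\end{theorem}

\begin{remark}[The width condition]
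The main text of \citet{nguyen} words the condition $n_\ell\ge n$ as necessary. Their Appendix~B.2.4 states and proves it as sufficient, and we follow that version.

The condition cannot be weakened uniformly. Indeed, $|\mathcal C|\le2^{Tn_\ell}$ for every $\ell$, while $B=2^{Tn}$ when $T\le2$ and $n\le d$. However, it is not always necessary. For $T=d=1$ and $n=3$, the neurons $s_j=H(x-j)$ have the $B=4$ patterns $000,100,110,111$. A second layer with only two neurons, $H(s_2-1)$ and $H(s_1-s_2+s_3-1)$, maps these to $00,01,10,11$.
\end{remark}

\begin{remark}[Fixed temporal parameters]
The proof of Lemma~\ref{lem:count} works with any positive integer in place of $K$. Suppose that the first-layer neurons share fixed parameters $(u(0),\beta,\vartheta)$ for which \eqref{eq:neuron} has $k+1$ spike trains. Relabel the scores that occur as $0,\dots,k$, in increasing order. The lemma then shows that the maximum of $|\mathcal R|$ over weights and biases is exactly $\sum_{i=0}^d\binom ni k^i$.
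\end{remark}

\section{Conclusion}

On static inputs, a first-layer LIF neuron carries the same information as a monotone quantizer with at most $T(T+1)/2+1$ levels. This is all that the upper bound uses about the dynamics. The formula for the number of regions then has a direct reading: it counts the ways to select at most $d$ neurons and one nonzero level for each.

\appendix

\section{Guide to the appendix}

The complete proof of Theorem~\ref{thm:main} consists of Appendices~\ref{app:score} and~\ref{app:regions}. Appendix~\ref{app:approx} proves the approximation theorem and can be read separately. Appendix~\ref{app:related} compares our arguments with earlier ones.

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:structure}}

\subsubsection{The score of a neuron}\label{app:score}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
(i) Add the resets back to the potential by setting $v(t)=u(t)+\vartheta N(t)$. By \eqref{eq:neuron}, we have $v(t)=\beta u(t-1)+z+\vartheta N(t-1)$, and therefore
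\begin{align}
v(t)&=\beta v(t-1)+(1-\beta)\vartheta N(t-1)+z,\label{eq:v}\\
N(t)&=N(t-1)+H\big(v(t)-\vartheta N(t-1)-\vartheta\big).\label{eq:N}
\end{align}
Let $z\le z'$, and mark the quantities belonging to $z'$ with primes. We show by induction that $v(t)\le v'(t)$ and $N(t)\le N'(t)$. Both are equalities at $t=0$.

The coefficients in \eqref{eq:v} are nonnegative, so the inequalities at time $t-1$ give $v(t)\le v'(t)$. If $N(t-1)=N'(t-1)$, then \eqref{eq:N} gives $N(t)\le N'(t)$. Otherwise, since the counts are integers,
\[
N(t)\le N(t-1)+1\le N'(t-1)\le N'(t).
\]
Summing over $t$ gives $q(z)\le q(z')$. Equality holds exactly when $N(t)=N'(t)$ for all $t$, that is, when the spike trains agree.

(ii) Let $\alpha=u(0)=1/(T+1)$ and $z\in[0,1]$. Each step adds $z$ to the potential and subtracts $1$ if the result is at least $1$. Hence $u(t)=\alpha+tz-N(t)$ stays in $[0,1)$, so $N(t)=\lfloor\alpha+tz\rfloor$ and
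\[
q(z)=\#\Big\{(m,t):1\le m\le t\le T,\ \frac{m-\alpha}{t}\le z\Big\}.
\]
The $K$ numbers $(m-\alpha)/t$ lie in $(0,1)$. They are distinct: if $(m-\alpha)/t=(m'-\alpha)/t'$, then $(t-t')\alpha$ is an integer, so $t=t'$ and then $m=m'$. Thus $q$ rises from $0$ to $K$ in unit steps.
\end{proof}

\subsubsection{Approximation of continuous functions}\label{app:approx}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
By uniform continuity, there is an integer $G\ge1$ such that $|f(x)-f(y)|\le\varepsilon$ whenever $x,y\in\Omega$ and $\|x-y\|_\infty\le\delta:=\operatorname{diam}_\infty(\Omega)/G$. In the Lipschitz case, the stated $G$ works.

For $T=1$, a neuron can compute $H$ of any affine function of the previous layer. Put $o_i=\min_{x\in\Omega}x_i$, and let the first layer compute $H(x_i-o_i-m\delta)$ for $i\in[d]$ and $0\le m\le G$. The index
\[
\iota(x)=\sum_{i=1}^dG^{i-1}\sum_{m=1}^{G-1}H(x_i-o_i-m\delta)\ \in\ \{0,\dots,G^d-1\}
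\]
is linear in these outputs, and it determines the inner sums, which are its digits in base $G$. If $x\in\Omega$ has $i$-th digit $m$, then $x_i-o_i\in[m\delta,(m+1)\delta]$. So points of $\Omega$ with the same index are at distance at most $\delta$.

Let $f_m$ be the value of $f$ at some point of $\Omega$ with index $m$, or $0$ if there is none, and put $f_{-1}=0$. Let the second layer compute $H(\iota(x)-m)$ for $0\le m<G^d$, and choose the decoder so that
\[
R(\Phi)(x)=\sum_{m=0}^{G^d-1}(f_m-f_{m-1})\,H(\iota(x)-m)=f_{\iota(x)}.
\]
For $x\in\Omega$, this differs from $f(x)$ by at most $\varepsilon$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:regions}}\label{app:regions}

\subsubsection{The upper bound by a dimension count}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:count}(i)]
The number of values of $p$ is the dimension of the space of real functions of $x$ that depend only on $p(x)$. This space is spanned by the products
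\[
g_c(x)=\prod_{j=1}^n\ind[p_j(x)\ge c_j],\qquad c\in\{0,\dots,K\}^n,
\]
because $\ind[p=c]=\prod_j\big(\ind[p_j\ge c_j]-\ind[p_j\ge c_j+1]\big)$ and $\ind[p_j\ge K+1]=0$. Exactly $B$ vectors $c$ have at most $d$ nonzero entries. It therefore suffices to show that, whenever the support $S$ of $c$ has more than $d$ elements, $g_c$ is a linear combination of products $g_{c'}$ with $c'$ of smaller support.

Write $h_j=\ind[p_j\ge c_j]$, so that $g_c=\prod_{j\in S}h_j$. Since $|S|>d$, there is a nontrivial relation $\sum_{j\in S}\lambda_jw_j=0$. Let $S_+=\{j\in S:\lambda_j>0\}$ and $S_-=S\setminus S_+$. We claim that one of the functions
\[
\prod_{j\in S_+}h_j\prod_{j\in S_-}(1-h_j),\qquad\qquad\prod_{j\in S_+}(1-h_j)\prod_{j\in S_-}h_j
\]
vanishes identically. Suppose that the first is nonzero at $x$ and the second at $y$. As the $q_j$ are nondecreasing, $\langle w_j,x-y\rangle$ is positive for $j\in S_+$ and negative for $j\in S_-$. Then $\sum_{j\in S}\lambda_j\langle w_j,x-y\rangle>0$, which contradicts the relation.

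Expanding the vanishing product expresses $g_c$ as a linear combination of the products $\prod_{j\in S'}h_j$ with $S'\subsetneq S$, as required.
\end{proof}

\subsubsection{Attaining the bound by interpolation}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:count}(ii)]
For $I\subseteq[n]$ and $j\in[n]$, define the default level
\[
e_j(I)=\begin{cases}K&\text{if }\#\{i\in I:i>j\}\text{ is even},\\0&\text{otherwise.}\end{cases}
\]
Say that $c\in\{0,\dots,K\}^n$ has \emph{type} $I$ if $c_j\ne e_j(I)$ exactly for $j\in I$. There are $K^{|I|}$ vectors of type $I$. A vector has only one type, which can be read off in the order $j=n,\dots,1$, since $e_j(I)$ depends only on the elements of $I$ above $j$. Hence exactly $B$ vectors have a type of size at most $d$. We show that $p$ attains each of them.

Let $c$ have type $I$, with $|I|\le d$. As the $q_j$ are onto, Lagrange interpolation gives a polynomial $r$ of degree less than $d$ with $q_j(r(j))=c_j$ for $j\in I$. Define $x\in\R^d$ by
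\[
P(\xi):=r(\xi)+M\,\xi^{\,d-|I|}\prod_{i\in I}(\xi-i)=x_1+x_2\xi+\dots+x_d\xi^{d-1}+M\xi^d.
\]
Then $\langle w_j,x\rangle+b_j=P(j)$ for every $j$. For $j\in I$, we have $P(j)=r(j)$, so $p_j(x)=c_j$. For $j\notin I$, as $M\to\infty$, the value $P(j)$ tends to $+\infty$ if $e_j(I)=K$ and to $-\infty$ if $e_j(I)=0$. Since $q_j$ is nondecreasing and onto, $p_j(x)=e_j(I)=c_j$ for all large $M$.

There are finitely many vectors $c$, so every sufficiently large $M$ serves for all of them. By (i), $p$ takes no other values.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The output depends on $x$ only through the spike trains of the first layer, so $|\mathcal C|\le|\mathcal R|$. Let $q_j$ be the score function of neuron $j$ in that layer, and define $p$ by \eqref{eq:p}. By Lemma~\ref{lem:score}(i), the $q_j$ are nondecreasing and the activation regions are the nonempty level sets of $p$. Lemma~\ref{lem:count}(i) now gives $|\mathcal R|\le B$. Equality holds for the temporal parameters of Lemma~\ref{lem:score}(ii) together with the weights and biases of Lemma~\ref{lem:count}(ii).

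Finally, suppose that all hidden layers have at least $n$ neurons. For $\ell\ge2$, take $\beta^\ell=0$, $\vartheta^\ell=1$ and $b^\ell=0$, and let $W^\ell_{ij}$ be $1$ if $i=j\le n$ and $0$ otherwise. By \eqref{eq:net},
\[
s^\ell_j(t)=H\big(s^{\ell-1}_j(t)-1\big)=s_j^{\ell-1}(t)\qquad\text{for }j\le n.
\]
Take $a_t=T+1-t$ and $\gamma=0$, and let the first row of $V$ be $\big(1,K+1,\dots,(K+1)^{n-1},0,\dots,0\big)$. The first output coordinate is then $\sum_{j=1}^n(K+1)^{j-1}p_j(x)$. Its digits in base $K+1$ are the entries of $p(x)$, so $|\mathcal C|=|\mathcal R|$.
\end{proof}

\section{Related works}\label{app:related}

\subsection{Counting the spike trains of one neuron}

\paragraph{The original argument.}
\citet[Appendix~B.2.2]{nguyen} show that step $t$ creates at most $t$ new regions. They use the assertion that, among the occurring histories with equally many spikes, the sums $\sum_i\beta^is(t-i)$ decrease in lexicographic order. The reason given is the decay of $\beta^i$. Decay alone is not enough: $0110$ precedes $1001$, yet $\beta^2+\beta^3<\beta+\beta^4$ for $0<\beta<1$. One also needs to know that such histories cannot both occur. The comparison in Appendix~\ref{app:score} supplies this, since their count vectors $(0,1,2,2)$ and $(1,1,1,2)$ are incomparable. Our proof does not use the ordering assertion.

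The extremal neuron in Lemma~\ref{lem:score}(ii) is theirs, with an explicit initial potential. The floor formula, which also appears in \citet[Appendix~B]{yang}, replaces their three conditions on the positions of the hyperplanes.

\paragraph{The comparison argument.}
\citet[Section~5]{yang} uses the variable $u+\vartheta N$ to show that spike counts are monotone in the initial potential when $0<\beta\le1$. The induction in Appendix~\ref{app:score} is the same comparison with the current varying instead. The argument outlined there also shows that the potential is strictly increasing on each level set of the count. It deduces that each level set contains at most one new threshold crossing, and sums over level sets and time steps. With the score, the bound follows at once from the weak inequalities $N(t)\le N'(t)$. Strict monotonicity and the analysis of crossings are not needed, and $\beta=0$ requires no separate treatment.

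\subsection{Counting the regions of a layer}

\paragraph{Upper bound.}
\citet[Appendix~B.2.1]{nguyen} derive and solve a recursion in $n$ and $d$ for the cells of a hyperplane arrangement. Appendix~\ref{app:upper} counts level sets directly. Zero weights, coinciding hyperplanes and activation regions with empty interior are therefore covered without special cases. The reduction of products is the method of \citet{smolensky}; see also \citet{gurvits}. Excluding a sign pattern by a linear dependence is a standard device in VC theory \citep{dudley}. Lemma~\ref{lem:count}(i) could also be deduced from the multivalued Sauer lemma of \citet{haussler}, and we claim no novelty for its statement.

\paragraph{Tightness.}
\citet[Appendices~B.2.1 and~B.2.3]{nguyen} define general position for families of parallel hyperplanes, argue that it gives equality in the recursion, and construct such families inductively. Appendix~\ref{app:lower} replaces these three steps with one formula. Its parity rule is the familiar sign pattern of a polynomial with prescribed roots, which also underlies the evenness condition of \citet{gale}. Copying spike trains through the later layers is again an idea of \citet{nguyen}; choosing leak $0$ removes their induction over time.

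\end{document}
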